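# The Limits of Context Clustering: Sharp Regret of Convex Clusters for Lipschitz Risk in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Song, Hsu, Xu, and van der Schaar choose between biopsy and follow-up by clustering patients in a $d$-dimensional context space. They allow other partitions and propose to discard irrelevant features. We determine how much these changes can achieve when $d$ is large, assuming a bounded context density and an $\ell_p$-Lipschitz probability of malignancy. For $2<p\le\infty$, fixed $\gamma>0$, large $N$, and $d\ge(\ln N)^{1+\gamma}$, we construct a population on which every strategy built from $N$ convex clusters loses $\Omega((\ln\ln N)^{-(1-1/p)})$ per patient. The clusters may be oblique, soft, and chosen with full knowledge of the population. A grid on selected features matches this bound. Hence, for $(\ln T)^{1+\gamma}\le d\le e^{\sqrt T}$, the best regret over $T$ patients with polynomially many clusters is $\Theta(T/(\ln\ln T)^{1-1/p})$, under either a false negative constraint or a known threshold. Unrestricted strategies gain a power of $\ln T$. For $1\le p\le2$, clustering has linear regret once $d$ exceeds a constant times $(\ln N)^2$.**

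***Index Terms*—Contextual learning, Neyman–Pearson classification, convex partitions, lower bounds, feature selection.**

## I. Introduction

The diagnostic recommendation algorithm (DRA) of Song et al. [1] divides the context space into cubes and recommends one action per cube. Its regret bound over $T$ patients is $O(T^{g(d)})$, where $1-g(d)<1/d$. This bound is informative for a few features. Health records contain many, and $T^{g(d)}\ge T/e$ as soon as $d\ge\ln T$.

Two modifications in [1] might address this. Footnote 2 allows other partitions of the context space, and Section V-A runs the algorithm on every subset of the features to find the relevant ones. Both retain the principle that a patient is treated according to a cluster of similar patients. We ask how far that principle can be taken.

The answer has three parts. First, for the maximum norm, feature selection reduces the regret to order $T/\ln\ln T$, even with very many features. Second, once $d$ is slightly larger than $\ln T$, no system of polynomially many convex clusters does better. Third, the obstacle lies in the form of the strategy, since strategies of another form learn faster from the same data. The second part is our main contribution.

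Section II reviews earlier work, and Section III sets up the model. Section IV states the results. Section V discusses their scope, and Section VI concludes. All proofs are in the appendices.

## II. Related Works

### A. Relevant Features and Lipschitz Functions

Friedgut [2] showed that a Boolean function of small total influence is close to a function of few variables. Austin [3] proved an analogue for $\ell_\infty$-Lipschitz functions. Our upper bounds adapt Friedgut's argument, using the binary digit encoding of [4], and we claim no novelty for that method. Stronger Fourier concentration is proved in [5]. Bizeul and Klartag [6] study the learning of Euclidean Lipschitz functions in high dimension. Tightening an empirical error constraint is a standard device in Neyman–Pearson learning [7].

### B. Lower Bounds for Partitions

The closest precursor of our construction is the tribes function [8]. O'Donnell and Wimmer [9] used it to prove lower bounds for approximation by unions of subcubes, and Filmus and Minzer [10] use it against positive decision lists. These arguments rely on each cell constraining few coordinates, whereas a convex cell can constrain all of them.

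Tan, Agarwal, and Yu [11] give lower bounds for axis-aligned trees. Davydov [12] shows that convex cells improve the approximation rate for smooth functions in fixed dimension. Our Euclidean example is related to the need for $2^{\Omega(\sqrt d)}$ halfspaces to approximate a ball in Gaussian space [13]. We know of no earlier sharp bound for arbitrary convex clusters in the regime studied here. Table I gives a comparison.

**TABLE I. Comparison with earlier lower bounds**

| | Cells | Dimension | Target |
|---|---|---|---|
| [9], [10] | Subcubes | Growing | Boolean tribes |
| [11] | Axis-aligned boxes | Growing | Additive models |
| [12] | Convex | Fixed | Smooth functions |
| This paper | Convex, hard or soft | Growing | $\ell_p$-Lipschitz functions |

## III. System Model

### A. Patient Population

Patients $(X_t,Y_t)$ are independent and identically distributed. The context $X_t\in[0,1]^d$ has density $f$, and $Y_t=1$, meaning malignant, has conditional probability $\sigma(X_t)$. Each outcome is revealed after the recommendation.

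Fix a false negative tolerance $\eta\in(0,1)$, a known threshold $\theta\in(0,1)$, and constants $\bar f\ge1$ and $0<\rho_0\le\min(\theta,1-\theta)$. The class $\mathcal P(d,p)$ consists of the populations with
$$f\le\bar f,\qquad |\sigma(x)-\sigma(x')|\le\|x-x'\|_p,\qquad \rho_0\le\Pr(Y=1)\le1-\rho_0 .$$
For $p=\infty$, a bound on $f$ follows from the Lipschitz condition on $f$ in [1], because the cube has diameter one.

We write $\alpha=1-1/p$. Integrals and function norms use Lebesgue measure on the cube. Constants may depend on fixed parameters, but never on $d$, $N$, or $T$.

### B. Diagnostic Recommendation Problem

A strategy $\pi:[0,1]^d\to[0,1]$ gives the probability of a biopsy. Put
$$u(\pi)=E[Y(1-\pi(X))],\qquad v(\pi)=E[(1-Y)\pi(X)].$$
The false negative and false positive rates are $\mathrm{FNR}=u/\Pr(Y=1)$ and $\mathrm{FPR}=v/\Pr(Y=0)$. As in [1], there are two problems.

*False negative constraint.* Let $\mathrm{FPR}^*$ be the least FPR subject to $\mathrm{FNR}\le\eta$. An algorithm must satisfy $E\,\mathrm{FNR}(\pi_t)\le\eta$ for every patient and population. Its individual patient regret (IPR) is $E\,\mathrm{FPR}(\pi_t)-\mathrm{FPR}^*$. This is at least $E\,\ell_\eta(\pi_t)$, where
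$$\ell_\eta(\pi)=[\mathrm{FPR}(\pi)-\mathrm{FPR}^*]+[\mathrm{FNR}(\pi)-\eta].$$

*Known threshold.* Let $L_\theta=\theta v+(1-\theta)u$ and $\ell_\theta(\pi)=L_\theta(\pi)-\min L_\theta$. The IPR is $E\,\ell_\theta(\pi_t)$.

In both problems, the aggregate system regret (ASR) is the sum of the IPRs of the first $T$ patients. Algorithms may know $T$.

### C. Cluster Strategies

*Definition 1:* A strategy is an *$N$-cluster strategy* if its follow-up probability can be written as
$$1-\pi=\phi_1+\dots+\phi_N,$$
where each $\phi_k$ is nonnegative and has convex superlevel sets $\{\phi_k>s\}$.

This covers the following strategies.

- Any strategy that is constant or affine on each cell of a partition into $N$ convex sets. Examples are oblique trees and Voronoi partitions under a learned linear metric.
- The DRA after $N$ patients, on any subset of features, when clusters without data receive a biopsy.
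- Soft trees with $N$ leaves and logistic gates and leaves, since products of log-concave functions are log-concave.

## IV. Performance Limits of Context Clustering

### A. Lower Bound

*Theorem 1:*

(a) Let $2<p\le\infty$ and $\gamma>0$. There are $c,N_0>0$ such that the following holds for $N\ge N_0$ and $d\ge(\ln N)^{1+\gamma}$. Some population in $\mathcal P(d,p)$, with uniform contexts, satisfies
$$\min\{\ell_\eta(\pi),\ell_\theta(\pi)\}\ge c\,(\ln\ln N)^{-\alpha}$$
for every $N$-cluster strategy $\pi$.

(b) Let $1\le p\le2$. There are $c,C>0$ such that, for $N\ge2$ and $d\ge C(\ln N)^2$, the same statement holds with lower bound $c$.

*Proof:* See Appendix B. ∎

The population in (a) divides the features into many short panels. Risk is raised when some panel lies near the centre of its range. A useful follow-up cluster must avoid the centres of the panels. A convex set can cheaply remove the corners of a panel, but it cannot remove the centre without removing much more. To avoid a noticeable fraction of all the centres, it must have negligible volume.

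The next proposition makes this precise. Call $S:[0,1]^d\to\mathbb R$ a *$K$-regular score*, where $K\ge1$, if
$$\int S=0,\qquad \int S^2\ge\tfrac1{180},\qquad \int e^{|S|}\le e^{11},$$
and, for every $A\ge4$, the truncation of $S$ to $[-A,A]$ is $2AK$-Lipschitz in $\ell_p$.

*Proposition 1:* Let $B$ range over the convex subsets of the cube with volume $|B|>0$.

(a) For $0<\delta\le1/(32e)$ and an integer $w\ge1$, there is an integer $m\in[(e\delta)^{-w},2\delta^{-w}]$ with the following property. For every $d\ge mw$, there is a $(4w^\alpha/\delta)$-regular score such that
$$\frac1{|B|}\int_BS\ge-4\cdot2^w\Big(\frac{2\ln(1/|B|)}m\Big)^{1/4}\quad\text{for all }B.$$

(b) For $p\le2$ and every $d$, there is a $1$-regular score such that
$$\frac1{|B|}\int_BS\ge-\frac{\ln(1/|B|)}{2\sqrt d}\quad\text{for all }B.$$

*Proof:* See Appendix A. ∎

### B. A Matching Algorithm

*Proposition 2:* Let $2<p\le\infty$. For all integers $k,d\ge1$, there is a family $\mathcal N_k$ of functions on $[0,1]^d$ with these properties.

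1. $\ln|\mathcal N_k|\le e^{Ck^2}\ln(2d)$.
2. Each member takes at most $k+1$ values. It is constant on the cells of a grid that uses at most $e^{Ck}$ features and has at most $\exp(e^{Ck})$ boxes.
3. Every $\sigma:[0,1]^d\to[0,1]$ that is $1$-Lipschitz in $\ell_p$ is within $25k^{-\alpha}$ of a member in $L_1$.

*Proof:* See Appendix C. ∎

Our algorithm thresholds the members of $\mathcal N_k$ and selects the best mixture on past cases, subject to a slightly tightened false negative constraint.

*Theorem 2:* Let $2<p\le\infty$, let $T$ be sufficiently large, and let $d\le e^{\sqrt T}$. For each of the two problems, the following hold uniformly over $\mathcal P(d,p)$.

(a) An algorithm whose strategies are constant on the cells of partitions into at most $T$ boxes has ASR $O(T(\ln\ln T)^{-\alpha})$.

(b) An algorithm with unrestricted strategies has ASR $O(T(\ln T)^{-\alpha/2})$.

*Proof:* See Appendix D. ∎

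Part (b) is included only to separate clustering from unrestricted learning. We do not claim that its rate is optimal.

*Corollary 1:* Fix $2<p\le\infty$, $\gamma>0$, and $b\ge1$. Let $T$ be sufficiently large and let $(\ln T)^{1+\gamma}\le d\le e^{\sqrt T}$. Among algorithms using $\lceil T^b\rceil$-cluster strategies, the minimax ASR over $\mathcal P(d,p)$ in either problem is
$$\Theta\big(T/(\ln\ln T)^{1-1/p}\big).$$

The same conclusion can be expressed purely in terms of approximation.

*Corollary 2:* Fix $2<p\le\infty$ and $\gamma>0$. For sufficiently large $N$ and $d\ge(\ln N)^{1+\gamma}$,
$$\sup_\sigma\inf_g\|\sigma-g\|_1=\Theta\big((\ln\ln N)^{-(1-1/p)}\big).$$
Here $\sigma:[0,1]^d\to[0,1]$ ranges over functions that are $1$-Lipschitz in $\ell_p$, and $g$ ranges over functions that are affine on each cell of some partition into at most $N$ convex sets. The rate is already attained by piecewise constants on a grid.

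*Proof of both corollaries:* See Appendix D. ∎

Thus, in sufficiently high dimension, accuracy $\varepsilon$ requires $\exp\exp(\Theta(\varepsilon^{-p/(p-1)}))$ convex clusters.

## V. Practical Considerations

### A. Prior Information and Physician Deviations

Theorem 1 holds for every cluster strategy, however it was obtained. The prior information of [1, Section V-B] therefore cannot improve it.

Nor can the random deviations of [1, Section V-C]. Reversing each recommendation with probability $\varepsilon\le1/2$ changes the follow-up probability $z$ to $\varepsilon+(1-2\varepsilon)z$, which adds one cluster.

Making follow-up the default action does not help either. The proof applies with the two actions exchanged after changing the sign of the perturbation.

### B. Ensembles

Both losses are affine in $\pi$. Theorem 1 therefore applies to the average of any number of $N$-cluster strategies.

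Voting is different. A vote among $M$ trees with $N$ leaves each is constant on at most $N^M$ convex cells. Theorem 1(a) then gives only $c(\ln(M\ln N))^{-\alpha}$, provided $d\ge(M\ln N)^{1+\gamma}$ and $N^M\ge N_0$.

### C. The Number of Features

The dimension requirement in Theorem 1(a) is nearly necessary. If $d\le\ln N/\ln\ln N$, a uniform grid with $N$ or fewer cells can use $\lfloor\ln N\rfloor$ intervals per feature. Its approximation error is $O((\ln N)^{-\alpha})$, far below our lower bound.

Our results are asymptotic, and our algorithms are not computationally efficient. The results do not contradict the fixed-dimension analysis of [1] or bear on its five-feature experiment.

## VI. Discussion and Future Works

Within the stated ranges of dimension, the main findings are:

- For $p>2$, feature selection followed by a grid is optimal up to a constant among all methods with polynomially many convex clusters.
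- These methods gain only a power of $\ln\ln T$ over linear regret, whereas unrestricted methods gain a power of $\ln T$.
- For $p\le2$, convex clustering incurs a constant loss per patient.

We have not determined the rate when $d$ is comparable to $\ln N$. For $p=2$, we also do not know whether the requirement $d\ge C(\ln N)^2$ can be weakened.

## Appendix A: Proof of Proposition 1

For a probability density $g$ on a unit cube, write
$$\mathrm{KL}(g)=\int g\ln g,\qquad \Delta(g)=\int(1-g)_+ .$$
Pinsker's inequality gives $\Delta(g)^2\le\mathrm{KL}(g)/2$.

Let $g_1,g_2,\dots$ be the marginal densities of the uniform distribution on $B$ over disjoint sets of coordinates. They are log-concave, because marginalization preserves log-concavity [14]. Subadditivity of entropy gives
$$\sum_j\mathrm{KL}(g_j)\le\ln(1/|B|).\tag{1}$$

### A. A Convex Set Cannot Cheaply Avoid a Central Event

For $x\in[0,1]^w$, put $y_i=|2x_i-1|$. Under Lebesgue measure, the $y_i$ are independent and uniform on $[0,1]$.

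*Lemma 1:* Let $g$ be a log-concave density on $[0,1]^w$. Let $h\ge0$ be a bounded function of $y$ that is nonincreasing in each $y_i$, and put $\mu=\int h$. Then
$$\int gh\ge\mu-2^w\mu\,(2\,\mathrm{KL}(g))^{1/4}.$$

*Proof:* Take an interior point $x$ with $g(x)<1$. The convex set $\{g>g(x)\}$ does not contain $x$. Hence $g\le g(x)$ on some open halfspace whose boundary passes through $x$.

The box centred at $x$ with half-widths $\min(x_i,1-x_i)$ lies in the cube. It is the Macbeath region of $x$ [15], and its volume is $D(x)=\prod_i(1-y_i)$. By symmetry, half of this box lies in the halfspace. Thus $\Delta(g)\ge(1-g(x))D(x)/2$. At every interior point we therefore have
$$(1-g(x))_+\le\min\{1,\,2\Delta(g)/D(x)\}\le\sqrt{2\Delta(g)/D(x)} .$$

Harris's inequality [16] states that a nonincreasing and a nondecreasing function of independent variables have nonpositive covariance. Applied to $h$ and $D^{-1/2}$, it gives
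$$\int hD^{-1/2}\le\mu\int D^{-1/2}=2^w\mu .$$
Hence $\mu-\int gh\le\int h(1-g)_+\le2^w\mu\sqrt{2\Delta(g)}$. Pinsker's inequality completes the proof. ∎

### B. Proof of Part (a)

On $[0,1]^w$, define
$$h(x)=\min\Big\{1,\Big(\frac{\delta w}{\sum_iy_i}\Big)^{2w}\Big\},\qquad \mu_0=\Pr\Big(\sum_iy_i\le\delta w\Big),\qquad \mu=\int h,$$
with $h=1$ at the centre. Comparison with a cube and a simplex gives
$$\delta^w\le\mu_0\le(\delta w)^w/w!\le(e\delta)^w\le1/32 .$$
For $t\ge1$, scaling gives $\Pr(\sum_iy_i\le t\delta w)\le t^w\mu_0$. Therefore $\Pr(h>s)\le s^{-1/2}\mu_0$ for $0<s<1$, and so $\mu_0\le\mu\le2\mu_0$.

Let $m=\lceil1/\mu_0\rceil$. Then $m$ lies in the stated interval and $m\mu\le4$. Choose $m$ disjoint panels $x^{(1)},\dots,x^{(m)}$ of $w$ features each, and set
$$W(x)=\sum_{j=1}^mh(x^{(j)}),\qquad S=W-m\mu .$$

*Regularity.* The score has mean zero. By independence,
$$\int S^2\ge m(\mu_0-4\mu_0^2)\ge\tfrac12,\qquad \int e^{|S|}\le e^4\big(1+(e-1)\mu\big)^m\le e^{11}.$$
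As a function of $\sum_iy_i$, the quantity $\ln h$ is $(2/\delta)$-Lipschitz. Within a panel, $\|y-y'\|_1\le2w^\alpha\|x-x'\|_p$. With $K=4w^\alpha/\delta$, it follows that
$$W(x')\le W(x)\,e^{K\|x-x'\|_p}.$$
So $\ln W$ is $K$-Lipschitz. For $A\ge4$, the truncation of $S$ equals $\min(W,A+m\mu)-m\mu$. Its Lipschitz constant is at most $(A+4)K\le2AK$.

*Averages over convex sets.* Apply Lemma 1 to the panel marginals $g_j$, then use concavity and (1):
$$\frac1{|B|}\int_BS\ge-2^w\mu\sum_{j=1}^m(2\,\mathrm{KL}(g_j))^{1/4}\ge-2^wm\mu\Big(\frac{2\ln(1/|B|)}m\Big)^{1/4}.$$
Since $m\mu\le4$, this proves (a). ∎

### C. Proof of Part (b)

We first recall why a log-concave density $g$ on $[0,1]$ has variance at most $1/12$, using the crossing argument of [17]. Choose $g_\lambda\propto e^{\lambda x}$ on $[0,1]$ with the same mean as $g$. The set $\{g>g_\lambda\}$ is an interval. If it is empty, the densities agree almost everywhere. Otherwise, let $x_0,x_1$ be its endpoints. Then
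$$(x-x_0)(x-x_1)(g-g_\lambda)\le0 .$$
Integrating shows that $\operatorname{Var}(g)\le\operatorname{Var}(g_\lambda)$. Moreover, $\operatorname{Var}(g_\lambda)=\frac14\mathcal L'(\lambda/2)$, where
$$\mathcal L(s)=\coth s-\frac1s=\sum_{n\ge1}\frac{2s}{s^2+n^2\pi^2}.$$
Termwise differentiation gives $\mathcal L'\le\sum_n2/(n\pi)^2=1/3$, as required.

Put $\psi(x)=(x-\frac12)^2-\frac1{12}$. The mean of $g$ is within $\Delta(g)$ of $\frac12$. Hence
$$\int g\psi\le\Delta(g)^2\le\mathrm{KL}(g)/2 .$$

Take $S=-d^{-1/2}\sum_i\psi(x_i)$. The claimed inequality follows from (1). The score has mean zero and variance $1/180$. Hoeffding's lemma gives $\int e^{|S|}\le3$. Finally, $\|\nabla S\|_2\le1$, so $S$ is $1$-Lipschitz in $\ell_p$ for every $p\le2$. ∎

## Appendix B: Proof of Theorem 1

### A. From Convex Sets to Cluster Strategies

*Lemma 2:* Let $\Psi$ be concave and nondecreasing, with $\Psi(0)=0$. Suppose $|B|^{-1}\int_BS\ge-\Psi(\ln(1/|B|))$ for every convex $B$ of positive volume. Then every $N$-cluster strategy satisfies
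$$\int(1-\pi)S\ge-\Psi(\ln(N+1)).$$

*Proof:* Each $\phi_k$ is at most one. Let $v_{k,s}$ be the volume of $\{\phi_k>s\}$, and put $v_k=\int_0^1v_{k,s}\,ds=\int\phi_k$. Then $\sum_kv_k\le1$. By concavity of $v\ln(1/v)$,
$$\sum_k\int_0^1v_{k,s}\ln\frac1{v_{k,s}}\,ds\le\sum_kv_k\ln\frac1{v_k}\le\ln(N+1).$$
Writing each $\phi_k$ as an integral of the indicators of its superlevel sets gives
$$\int(1-\pi)S\ge-\sum_k\int_0^1v_{k,s}\,\Psi\Big(\ln\frac1{v_{k,s}}\Big)ds .$$
Apply Jensen's inequality to the weights $v_{k,s}\,ds$, placing any remaining mass at zero. ∎

### B. From a Score to a Population

*Lemma 3:* There are $\xi,c>0$, depending only on $\eta$ and $\theta$, with the following property. For every $K$-regular score $S$, there is a population in $\mathcal P(d,p)$ with uniform contexts on which
$$\int(1-\pi)S\ge-\xi\quad\Longrightarrow\quad\min\{\ell_\eta(\pi),\ell_\theta(\pi)\}\ge c/K .$$

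*Proof:* Put $\kappa=\min(\eta,1-\eta)/2$. Choose $A\ge4$ so large that
$$\sqrt{2e^{11-A}}\le\xi:=\frac{\kappa}{3200A}.$$
Let $S_A$ be the truncation of $S$ to $[-A,A]$, and put $G=(S_A-\int S_A)/(2A)$. Then $\int G=0$, $|G|\le1$, and $G$ is $K$-Lipschitz.

Since $(|S|-A)_+^2\le2e^{|S|-A}$, and centring does not increase the $L_2$ norm, we have $\|2AG-S\|_2\le\xi$. Consequently $\|G\|_2\ge1/(40A)$. If $z=1-\pi$ satisfies $\int zS\ge-\xi$, then
$$\int zG\ge-\frac{\xi}{A}\ge-\frac\kappa2\|G\|_2^2 .\tag{2}$$

Take uniform contexts and
$$\sigma=\theta+aG,\qquad a=\min(\theta,1-\theta)/K .$$
This population has prevalence $\theta$ and belongs to $\mathcal P(d,p)$. For every follow-up probability $z$, direct calculation gives
$$\mathrm{FNR}=\int z+\frac a\theta\int zG,\qquad \mathrm{FPR}+\mathrm{FNR}=1+\frac a{\theta(1-\theta)}\int zG,$$
$$L_\theta=\theta(1-\theta)+a\int zG .$$

Compare with
$$z^\circ=\eta+\frac{\kappa a}\theta\|G\|_2^2-\kappa G .$$
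It is within $2\kappa$ of $\eta$, so it takes values in $[0,1]$. Its FNR is exactly $\eta$, and $\int z^\circ G=-\kappa\|G\|_2^2$. By (2), both $\ell_\eta(\pi)$ and $\ell_\theta(\pi)$ are at least $a\kappa\|G\|_2^2/2\ge c/K$. ∎

### C. Choice of Parameters

Let $V=\ln(N+1)$, and take $\xi$ from Lemma 3.

For (a), choose $\delta$ so small that $\beta=1/(16e\delta)$ satisfies $\beta\ge2$ and $1/\delta\le\beta^{1+\gamma/2}$. Set
$$w=\big\lceil\log_\beta(512V/\xi^4)\big\rceil=O(\ln\ln N).$$
The integer $m$ in Proposition 1(a) satisfies $m\ge(16\beta)^w$. Hence $4\cdot2^w(2V/m)^{1/4}\le\xi$. For sufficiently large $N$, the panels fit among the available features, because
$$mw\le2w\,(512\beta V/\xi^4)^{1+\gamma/2}\le(\ln N)^{1+\gamma}\le d .$$
Lemmas 2 and 3 now give a lower bound of order $\delta w^{-\alpha}$, which proves (a).

For (b), use Proposition 1(b). When $d\ge C(\ln N)^2$ with $C$ large enough, $V/(2\sqrt d)\le\xi$. The same lemmas apply with $K=1$. ∎

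## Appendix C: Proof of Proposition 2

Put $r=1/\alpha\in[1,2)$ and $a=k^{-1/r}$. The Lipschitz condition implies $\sum_i|\partial_i\sigma|^r\le1$ almost everywhere. Slice $\sigma$ into at most $k$ functions,
$$\sigma_l=\min\{1,\max\{0,\sigma/a-l\}\},\qquad 0\le l<\lceil1/a\rceil,$$
so that $\sigma=a\sum_l\sigma_l$. The differences $\sigma_l(x)-\sigma_l(x')$ all have the same sign. Hence
$$\sum_l|\sigma_l(x)-\sigma_l(x')|^r\le k\,|\sigma(x)-\sigma(x')|^r .\tag{3}$$

*Digits.* Identify $x$ with its independent binary digits. For $\iota=(i,j)$, let $x^\iota$ be obtained by flipping digit $j\ge1$ of feature $i$. Put $D_\iota F=(F(x)-F(x^\iota))/2$.

The flip moves $x_i$ by $2^{-j}$. Integrating along that segment and using Hölder's inequality gives
$$\|D_\iota\sigma\|_r^r\le2^{1-r}2^{-jr}\|\partial_i\sigma\|_r^r\le2^{-j}\|\partial_i\sigma\|_r^r .$$
By (3), the numbers $b_\iota=\sum_l\|D_\iota\sigma_l\|_r^r$ satisfy
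$$b_{(i,j)}\le k2^{-j},\qquad \sum_\iota b_\iota\le k .$$

Set $s=1+r/2$, so that $s>r$ and $3/2\le s<2$. Let
$$\tau=4^{-ks/(2-s)},\qquad J=\{\iota:b_\iota\ge\tau\}.$$
Then $|J|\le k/\tau\le e^{Ck}$, and every digit in $J$ has $j\le\log_2(k/\tau)$.

*Low-degree approximation.* Let $P_l$ be the part of the Walsh expansion of $\sigma_l$ indexed by subsets of $J$ of size at most $k$. Bonami's hypercontractive inequality [18, Ch. 9] implies that the part $F^{\le k}$ of degree at most $k$ obeys
$$\|F^{\le k}\|_2^2\le(s-1)^{-k}\|F\|_s^2\le2^k\|F\|_s^2 .$$
This extends to countably many digits by taking limits.

Since $|D_\iota\sigma_l|\le1$, we have $\|D_\iota\sigma_l\|_2^2\le\|D_\iota\sigma_l\|_r^r$ and $\|D_\iota\sigma_l\|_s^2\le(\|D_\iota\sigma_l\|_r^r)^{2/s}$. An omitted Walsh term either has degree above $k$ or contains a digit outside $J$. Therefore
$$\sum_l\|\sigma_l-P_l\|_2^2\le\frac1k\sum_{l,\iota}\|D_\iota\sigma_l\|_2^2+\sum_l\sum_{\iota\notin J}\|(D_\iota\sigma_l)^{\le k}\|_2^2\le1+k2^k\tau^{2/s-1}\le2 .$$

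*Rounding.* Together, the coefficients of the $P_l$ lie in a Euclidean ball of radius $\sqrt k$ and dimension $n\le k(|J|+1)^k$. Replace them by the nearest point of a fixed $1$-net of size at most $(3\sqrt k)^n$. The resulting polynomials satisfy $\sum_l\|\sigma_l-\tilde P_l\|_2^2\le6$. Define
$$\tilde\sigma=a\sum_l\mathbf 1\{\tilde P_l>1/2\}.$$
At each $x$, all but at most one of the values $\sigma_l(x)$ belong to $\{0,1\}$. For those values,
$$\big|\sigma_l-\mathbf 1\{\tilde P_l>1/2\}\big|\le4(\sigma_l-\tilde P_l)^2 .$$
Thus $\|\sigma-\tilde\sigma\|_1\le a(1+24)$, which is property 3.

Let $\mathcal N_k$ consist of all functions $\tilde\sigma$ obtained in this way. There are at most $(1+d\log_2(k/\tau))^{k/\tau}$ choices of $J$. Together with the size of the net, this gives property 1. Each $\tilde\sigma$ depends on at most $k/\tau$ features and is constant on a grid with at most $k/\tau$ intervals per feature. This gives property 2. ∎

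## Appendix D: Proofs of Theorem 2 and the Corollaries

### A. Proof of Theorem 2

Fix $k$, and put $\epsilon=25\bar fk^{-\alpha}$. Let $\Pi$ consist of the strategies $\mathbf 1\{\tilde\sigma\ge\tau\}$ with $\tilde\sigma\in\mathcal N_k$ and $\tau\in\mathbb R$. Then $|\Pi|\le(k+2)|\mathcal N_k|$, and $\Pi$ contains the strategy that always recommends a biopsy.

For $\tau\in[0,1]$, the excess $L_\tau$ loss of $\mathbf 1\{\tilde\sigma\ge\tau\}$ is at most $E|\sigma(X)-\tilde\sigma(X)|$. Proposition 2 therefore gives
$$\min_{\pi\in\Pi}L_\tau(\pi)\le\min L_\tau+\epsilon\qquad(0\le\tau\le1).\tag{4}$$

For $t\ge2$, put
$$\Gamma_t=\sqrt{\frac{\ln(4T|\Pi|)}{2(t-1)}}.$$
The first patient always receives a biopsy.

*Known threshold.* Minimize the empirical $L_\theta$ over $\Pi$. Hoeffding's inequality and (4) bound the IPR by $\epsilon+2\Gamma_t+1/T$.

*False negative constraint.* The constraint is equivalent to
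$$\chi(\pi):=E[Y(1-\pi(X)-\eta)]\le0 .$$
Let $\hat v$ and $\hat\chi$ be the empirical versions of $v$ and $\chi$ from the first $t-1$ patients. With probability at least $1-1/T$, both are accurate to within $\Gamma_t$ on $\Pi$, and hence on all mixtures of $\Pi$. Call this the good event.

Set $\lambda=(\epsilon+3\Gamma_t)/(\eta\rho_0)$. If $\lambda>1$, recommend a biopsy. This meets the constraint and has IPR at most $\lambda$. Otherwise, minimize $\hat v$ over mixtures of $\Pi$ subject to $\hat\chi\le-2\Gamma_t$. If this program is infeasible, recommend a biopsy.

Let $\pi^*$ be an optimal constrained strategy. By (4) and the minimax theorem, some mixture $\pi'$ satisfies
$$u(\pi')\le u(\pi^*)+\epsilon,\qquad v(\pi')\le v(\pi^*)+\epsilon .$$
The mixture $\pi''=(1-\lambda)\pi'+\lambda$ then has $\chi(\pi'')\le\epsilon-\lambda\eta\rho_0=-3\Gamma_t$. On the good event it is feasible, and the selected strategy obeys
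$$\chi(\pi_t)\le-\Gamma_t,\qquad v(\pi_t)\le v(\pi^*)+\epsilon+\lambda+2\Gamma_t .$$
For $T\ge3$, we have $E\chi(\pi_t)\le-(1-1/T)\Gamma_t+1/T\le0$. The false negative constraint therefore holds, and the IPR is $O(\epsilon+\Gamma_t)$.

*Summation.* In both problems, the ASR is
$$O\Big(Tk^{-\alpha}+\sqrt{T\ln(4T|\Pi|)}\Big).$$
If $e^{Ck^2}\le T^{1/4}$ and $d\le e^{\sqrt T}$, the second term is $O(T^{7/8})$. Taking $k=\lfloor c\sqrt{\ln T}\rfloor$ with $c$ small proves (b).

For (a), take $k=\lfloor c\ln\ln T\rfloor$ with $c$ small, so that each grid has at most $\sqrt T$ boxes. A linear program over a simplex with one additional constraint has an optimal solution supported on at most two vertices. The selected strategy can therefore be taken constant on the common refinement of two grids, which has at most $T$ boxes. ∎

### B. Proof of the Corollaries

For Corollary 1, the upper bound is Theorem 2(a). For the lower bound, apply Theorem 1(a) with $N=\lceil T^b\rceil$ and $\gamma/2$ in place of $\gamma$. Take expectations and sum over patients.

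For Corollary 2, the upper bound is Proposition 2 with $k=\lfloor c\ln\ln N\rfloor$. For the lower bound, use the population of Theorem 1(a) with $\theta=1/2$. If $g$ is affine on each of $N$ convex cells, then $\{g<\theta\}$ is a disjoint union of at most $N$ convex sets. Thus $\pi=\mathbf 1\{g\ge\theta\}$ is an $N$-cluster strategy, and
$$\|\sigma-g\|_1\ge\ell_\theta(\pi)\ge c\,(\ln\ln N)^{-\alpha}. \qquad ∎$$
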